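# Fixed Modes for Linear Time-Varying Control of Bounded Plant Families under Arbitrary Linear Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed modes of Wang and Davison decide whether one known plant can be stabilized by a time-invariant controller with a given sparsity pattern. They no longer decide this when controller entries are tied together, as when all stations must run the same controller, or when one controller must serve several plants.

We prove an exact fixed-mode theorem covering both situations for linear time-varying controllers. The plants are continuous-time and strictly proper. The architecture is any linear constraint, and the family is any set of plants with uniformly bounded state-space matrices, possibly of unbounded order. We define its fixed modes through a noncommutative polynomial hull. No linear time-varying controller can move them uniformly over the family, and a periodic controller of finite order achieves every exponential rate strictly to their right.

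We draw three further conclusions. For one plant, the test is linear algebra, and two states per scalar controller suffice. Under a sparsity pattern, a compact family of fixed order is stabilized by one linear periodic controller exactly when each member can be stabilized separately, even nonlinearly. For one plant with stable fixed modes, the infimal noise-free quadratic cost under any linear architecture is given by a single Riccati equation.

## I. Introduction

This paper studies which plants can be stabilized when the architecture of the controller is prescribed. The most familiar constraint is a sparsity pattern, which says which measurements each input may use. We allow any linear constraint, so the stations may also be required to run identical controllers, or the controller to be symmetric or Toeplitz. We further allow a whole family of plants, to be served by one controller. Plants are finite-dimensional, linear time-invariant (LTI), strictly proper and continuous-time unless stated otherwise.

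For one plant and a block diagonal LTI controller, Wang and Davison [1] showed that stabilization is possible exactly when the fixed modes are stable. Alavian and Rotkowitz [2] gave a constructive proof for every sparsity pattern, and pointed to time-varying and nonlinear controllers as the next classes to understand. Such controllers can move some fixed modes, because stations can signal to one another through the plant [3]–[5]. For one plant and a block diagonal pattern, the remaining obstruction is the set of quotient fixed modes of Gong and Aldeen [6].

These results need the controller entries to be chosen independently, and for a known plant. Identical LTI controllers on a network of identical agents must solve a simultaneous stabilization problem [7], and that problem has no rational test even for three plants [8]. Periodic controllers are known to help in particular cases:

- Khargonekar, Poolla and Tannenbaum [9] stabilized finite families of discrete-time plants by a centralized periodic controller.
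- Miller [10] obtained nearly optimal quadratic cost on compact sets of controllable and observable single-input single-output plants of fixed order.
- Miller and Davison [11] approached the centralized optimal cost with a decentralized periodic controller, for one controllable, observable and strongly connected plant.

To our knowledge, no necessary and sufficient condition was known for general linear architectures, even for one plant.

We give such a condition for every linear architecture and every family with uniformly bounded state-space matrices. To these data we attach a compact set $\Lambda\subset\mathbb C$ of fixed modes. The infimum of the uniform exponential rates achievable by linear time-varying controllers is $\max\operatorname{Re}\Lambda$, and periodic controllers of finite order approach it (Theorem 12). Order two suffices when the family is finite or $\Lambda$ is empty (Theorem 13).

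A family can have fixed modes that none of its members has. We prove that this never worsens the achievable rate for a compact family of fixed order under a sparsity pattern. In that case one linear controller stabilizes the whole family whenever each member can be stabilized by a nonlinear controller of its own (Theorem 14). For one plant with stable fixed modes, we also compute the infimal noise-free quadratic cost (Theorem 15). No quadratic invariance [12] is assumed.

Two ingredients come from Miller's work [10], [11]. One is that a linear controller can multiply a stored signal by a Markov parameter by briefly probing the plant. The other is polynomial approximation in those parameters. Our contribution is to identify everything that such probing can achieve under a given architecture, and to show that no linear time-varying controller achieves more. The controllers may need very large gains, and we make no claim about their sensitivity to noise.

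Section II defines architectures, controller types and fixed modes. Section III establishes the algebraic properties of the fixed modes. Section IV proves the main results, first necessity and then sufficiency. Section V gives a synthesis procedure and examples, and Section VI concludes.

## II. Preliminaries

Let $\mathbb C^-$ be the open left half-plane, and let $\|\cdot\|$ denote the Euclidean norm and the induced matrix norm. A *plant* $P$ with $d$ channels is a real system
$$
\dot x=Ax+\sum_{j=1}^d B_ju_j,\qquad y_j=C_jx, \tag{1}
$$
with $x\in\mathbb R^n$ and $u_j,y_j\in\mathbb R^{r_j}$. We put
$$N_j\triangleq B_jC_j .$$
A *controller* is a list of scalar linear systems $k_1,\dots,k_d$. Channel $j$ is closed by $r_j$ identical copies of $k_j$, one from each coordinate of $y_j$ to the same coordinate of $u_j$. The copies do not communicate.

This format covers every linear architecture. Let $\dot x=Ax+Bu$, $y=Cx$, and let $\mathcal S$ be a subspace of real gain matrices with basis $E_1,\dots,E_d$. A controller with architecture $\mathcal S$ has the form $u=\sum_jE_jk_jy$. Factoring $E_j=L_jM_j$ gives (1) with
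$$B_j=BL_j,\qquad C_j=M_jC,\qquad N_j=BE_jC .$$
For a sparsity pattern, the $E_j$ are the admissible matrix units and every $r_j$ is one. For identical scalar controllers at all stations, $d=1$ and $E_1=I$.

A *family* $\mathcal P$ is a nonempty set of plants with the same $d$. The dimensions $n$ and $r_j$ may vary. For a matrix $Y$ depending on the plant, write $\|Y\|_{\mathcal P}\triangleq\sup_{P\in\mathcal P}\|Y(P)\|$. The family is *bounded* if this is finite for $A$ and for all $B_j$ and $C_j$. All families below are bounded, and the same controller is applied to every member.

We use two controller types.

- $\mathcal T^{\rm tv}$: each $k_j$ has the form
$$(k_jy)(t)=\kappa_j(t)y(t)+\int_0^t\kappa_j'(t,\tau)y(\tau)\,d\tau,$$
with real, measurable, locally bounded $\kappa_j,\kappa'_j$. Its order need not be finite.
- $\mathcal T^{\rm per}$: each $k_j$ has the form $\dot\xi=F_j(t)\xi+g_j(t)y$, $u=h_j(t)^T\xi$, with real, bounded, piecewise continuous coefficients of a common period. The *order* is the largest dimension of $\xi$. Started from rest, such a controller belongs to $\mathcal T^{\rm tv}$.

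For a controller in $\mathcal T^{\rm tv}$, write the closed-loop response as $x(t)=X(t)x(0)$. A controller in $\mathcal T^{\rm per}$ *achieves rate* $\alpha$ if the transition matrix of the full closed loop, including all controller states, satisfies
$$\|\Phi(t,t_0)\|_{\mathcal P}\le c\,e^{\alpha(t-t_0)}\qquad(t\ge t_0\ge0)$$
for some constant $c$.

By a *polynomial* we mean a complex polynomial $p$ in noncommuting letters $a,\nu_1,\dots,\nu_d$. A *word* is a product of letters, possibly empty. We write $p(P)$ for $p(A,N_1,\dots,N_d)$, and $p(\lambda,0)$ for the number obtained from $a=\lambda$ and $\nu_1=\dots=\nu_d=0$. Let $\mathcal I_j$ be the span of the words containing $\nu_j$, and let $\mathcal I\triangleq\sum_j\mathcal I_j$.

**Definition 1.** The set of *fixed modes* of $\mathcal P$ with respect to linear time-varying control is
$$
\Lambda(\mathcal P)\triangleq\{\lambda\in\mathbb C:\ |p(\lambda,0)|\le\|p\|_{\mathcal P}\ \text{ for every polynomial }p\}.
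$$
We put $\alpha^\star(\mathcal P)\triangleq\max\operatorname{Re}\Lambda(\mathcal P)$, with the value $-\infty$ if the set is empty. For a single plant we write $\Lambda(P)$ and $\alpha^\star(P)$.

**Remark 2.** The definition says that the uncontrolled scalar plant $\dot x=\lambda x$ lies in the polynomial hull of the family. The set $\Lambda(\mathcal P)$ is closed, and taking $p=a$ shows that it is bounded. It does not depend on the basis chosen for $\mathcal S$.

## III. Algebraic Results

We begin with one plant. Choose a maximal chain $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_s=\mathbb R^n$ of subspaces invariant under $A,N_1,\dots,N_d$. We call the quotients $V_l/V_{l-1}$ the *factors* of $P$. Every $p(P)$ is block triangular, with one diagonal block for each factor. A factor is *inert* if all $N_j$ vanish on it.

**Lemma 3.** *For any plant $P$:*

1. *If $N_j$ does not vanish on a factor $W$, some real polynomial in $\mathcal I_j$ acts as the identity on $W$.*
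2. *Some real $\pi\in\mathcal I$ acts as zero on the inert factors and as the identity on the others.*
3. *$\Lambda(P)$ is the set of eigenvalues of $A$ on the inert factors.*

*Proof.* The real polynomials act irreducibly on $W$, so by Wedderburn's theorem their image is a simple algebra. The real members of $\mathcal I_j$ give a nonzero two-sided ideal in it, which must contain the identity. This proves part 1. Choose such a polynomial $\pi_W$ for each factor that is not inert. Then $\pi=1-\prod_W(1-\pi_W)$ proves part 2.

If $\lambda$ is an eigenvalue of $A$ on an inert factor, then $p(\lambda,0)$ is an eigenvalue of $p(P)$ for every $p$. Hence $\lambda\in\Lambda(P)$. Conversely, let $\chi$ be the product of the characteristic polynomials of $A$ on the inert factors. The polynomial $\chi(a)(1-\pi)$ vanishes on every factor, so
$$
p=\big(\chi(a)(1-\pi)\big)^n\quad\text{satisfies}\quad p(P)=0. \tag{2}
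$$
Since $p(\lambda,0)=\chi(\lambda)^n$, every fixed mode is a root of $\chi$. ∎

**Remark 4.** No invariant subspaces need be computed. The space $\mathcal I(P)=\{J(P):J\in\mathcal I\}$ is the smallest subspace that contains the $N_j$ and is closed under multiplication on either side by $A,N_1,\dots,N_d$. Its dimension is at most $n^2$. Let $m$ be the monic one-variable polynomial of least degree with $m(A)\in\mathcal I(P)$. Definition 1 shows that $m$ vanishes on $\Lambda(P)$, and (2) shows that $m$ divides $\chi^n$. Thus $\Lambda(P)$ is the set of roots of $m$.

The next lemma turns the absence of slow fixed modes in a family into one polynomial that works for all of its members.

**Lemma 5.** *If $\alpha>\alpha^\star(\mathcal P)$, there exist $T>0$ and a real $J\in\mathcal I$ such that*
$$
\|e^{TA}(I+J)\|_{\mathcal P}<e^{\alpha T}. \tag{3}
$$
*If $\Lambda(\mathcal P)=\varnothing$, there also exists a real $J\in\mathcal I$ with $\|I-J\|_{\mathcal P}\le\frac12$.*

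*Proof.* The bounded functions that assign to each plant a complex $n\times n$ matrix form a Banach algebra under $\|\cdot\|_{\mathcal P}$. Let $\mathcal A$ be the closure of the polynomials in it, and let $\mathcal J$ be the closure of $\mathcal I$. Then $\mathcal J$ is a closed two-sided ideal of $\mathcal A$.

Suppose that $\mathcal J\ne\mathcal A$. The quotient $\mathcal A/\mathcal J$ is a nonzero unital Banach algebra generated by the class of $A$. It is therefore commutative and has a character. Any character sends $p$ to $p(\lambda,0)$, where $\lambda$ is its value at $A$. Characters are contractive, so $\lambda\in\Lambda(\mathcal P)$. It follows that $\Lambda(\mathcal P)\neq\varnothing$, and that the class of $e^A$ has spectral radius at most $e^{\alpha^\star}$. The spectral radius formula gives an integer $T\ge1$ and $Y\in\mathcal J$ with
$$\|e^{TA}+Y\|_{\mathcal P}<e^{\alpha T}.$$
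If $\mathcal J=\mathcal A$, the same holds with $T=1$ and $Y=-e^A$.

Approximating $e^{-TA}Y\in\mathcal J$ by $J\in\mathcal I$ gives (3). If $\Lambda(\mathcal P)$ is empty, we have seen that $\mathcal J=\mathcal A$, so we can also approximate $I$. The plants are real, so replacing the coefficients of $J$ by their real parts increases neither norm. ∎

We always have $\Lambda(P)\subseteq\Lambda(\mathcal P)$ for $P\in\mathcal P$, and Example 19 shows that the family can be strictly worse than all of its members. We now show that this cannot happen for a compact family whose channels have rank one, as they do under a sparsity pattern. Different channels can identify different features of the plant, so we treat them one at a time.

**Theorem 6.** *Let $\mathcal P$ be a compact family of plants of fixed dimensions, with $\operatorname{rank}N_j\le1$ for every $j$ and every member. Then*
$$\alpha^\star(\mathcal P)=\max_{P\in\mathcal P}\alpha^\star(P).$$

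*Proof.* Let $V\subsetneq V'$ be common invariant subspaces of a tuple $(A,N_1,\dots,N_d)$ coming from $\mathcal P$. Compress the tuple to $V'\cap V^\perp$, in any orthonormal basis. For $0\le i\le d$, let $\mathcal F_i$ be the set of all such compressions in which $N_1,\dots,N_i$ vanish.

Invariance is a closed condition, so $\mathcal F_i$ is a finite union of compact sets, one for each dimension. Compression preserves the rank bound, and a compression of a member of $\mathcal F_i$ is again in $\mathcal F_i$. The set $\mathcal F_0$ contains all tuples from $\mathcal P$. By Lemma 3, the eigenvalues of $A$ over $\mathcal F_d$ form the set $\bigcup_P\Lambda(P)$. This set is therefore compact, and the maximum in the statement exists.

Fix $\lambda$ with $\operatorname{Re}\lambda>\max_P\alpha^\star(P)$. We prove by downward induction on $i$ that there is a polynomial $p$ with
$$
p(\lambda,0)=1,\qquad \|p(\theta)\|<1\quad\text{for all }\theta\in\mathcal F_i. \tag{4}
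$$
By compactness, the case $i=0$ shows that $\lambda\notin\Lambda(\mathcal P)$, which proves the theorem.

For $i=d$, take $T$ so large that $\|e^{T(A-\lambda I)}\|<\frac12$ on $\mathcal F_d$, and let $p$ be a sufficiently long Taylor polynomial of $e^{T(a-\lambda)}$ about $\lambda$. Now suppose that $p$ satisfies (4) for some $i\ge1$.

*Step 1: what channel $i$ can identify.* For $\theta\in\mathcal F_{i-1}$ and each word $w$, put $\tau_w(\theta)=\operatorname{tr}(N_i\,w(\theta))$. The map $\tau=(\tau_w)_w$ is continuous into a countable product of real lines, so its image $\Omega$ is compact and metrizable. Since $N_i$ has rank at most one,
$$
N_i\,w(\theta)\,N_i=\tau_w(\theta)\,N_i. \tag{5}
$$
Let $f$ be an ordinary polynomial in finitely many $\tau_w$, and let $J\in\mathcal I_i$. By (5), the function $f(\tau(\theta))J(\theta)$ is given on all of $\mathcal F_{i-1}$ by a single element of $\mathcal I_i$.

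The rank bound also shows that $N_i$ is nonzero on at most one factor $W$ of $\theta$. If there is no such factor, then $\tau(\theta)=0$. Otherwise write $N_i=bc$ on $W$, with a nonzero column $b$ and a nonzero row $c$. By irreducibility, the vectors $w'b$ span $W$ and the rows $cw$ span its dual. Hence a polynomial $q$ vanishes on $W$ exactly when
$$\operatorname{tr}\big(N_i\,(wqw')(\theta)\big)=0\qquad\text{for all words }w,w'.$$
Taking $q=1$ shows that $\tau(\theta)\ne0$. Moreover, whether $q$ vanishes on $W$ depends only on $\tau(\theta)$.

*Step 2: a local polynomial.* Fix $\omega\in\Omega$. By Step 1 and Lemma 3, there is $\pi_\omega\in\mathcal I_i$ that acts as the identity on the factor $W$ of every $\theta$ with $\tau(\theta)=\omega$. If $\omega=0$, take $\pi_\omega=0$. Put $q_\omega=p(1-\pi_\omega)$.

For such a $\theta$, the polynomial $q_\omega$ vanishes on $W$. On each other factor it agrees with $p$, and that factor belongs to $\mathcal F_i$. Thus $q_\omega(\theta)$ has spectral radius less than one. The fiber $\tau^{-1}(\omega)$ is compact, so these spectral radii are all less than some $\rho<1$.

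The set of $\theta\in\mathcal F_{i-1}$ where the spectral radius is at least $\rho$ is compact, and its image under $\tau$ misses $\omega$. Let $O_\omega$ be the complement of that image in $\Omega$. On $\tau^{-1}(O_\omega)$, the matrices $q_\omega(\theta)$ have bounded size, bounded norm and spectral radius below $\rho$. Their powers therefore tend to zero uniformly there.

*Step 3: patching.* Cover $\Omega$ by finitely many of these open sets $O_1,\dots,O_l$, with polynomials $q_1,\dots,q_l$. Choose one $m$ such that $\|q_k(\theta)^m\|\le\frac12$ on $\tau^{-1}(O_k)$ for every $k$. Write $q_k^m=p^m+J_k$ with $J_k\in\mathcal I_i$. If $f_1,\dots,f_l$ is a partition of unity subordinate to the cover, then
$$
\Big\|p(\theta)^m+\sum_kf_k(\tau(\theta))J_k(\theta)\Big\|\le\tfrac12\qquad(\theta\in\mathcal F_{i-1}).
$$
By the Stone–Weierstrass theorem, we may replace the $f_k$ by ordinary polynomials and keep the norm below one. By Step 1, the result is a polynomial $p^m+J$ with $J\in\mathcal I_i$. It satisfies (4) for $i-1$. ∎

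## IV. Main Result

Section IV-A shows that no linear time-varying controller moves the fixed modes, and Section IV-B shows that they are the only obstruction. Sections IV-C and IV-D treat sparsity patterns and the quadratic cost.

### A. Invariance of fixed modes

Because the $k_j$ are scalar, the closed loop depends on $B_j$ and $C_j$ only through their product. This gives a lower bound at every time.

**Theorem 7.** *For every bounded family $\mathcal P$, every controller in $\mathcal T^{\rm tv}$ and every $\lambda\in\Lambda(\mathcal P)$,*
$$\|X(t)\|_{\mathcal P}\ge e^{t\operatorname{Re}\lambda}\qquad(t\ge0).$$

*Proof.* Let $k_j$ act entrywise on matrices. Then $u_j=C_j(k_jX)x(0)$, and so
$$
X=I+\mathcal VX,\qquad(\mathcal VY)(t)\triangleq\int_0^t\Big(AY+\sum_jN_j\,k_jY\Big)(\tau)\,d\tau .
$$
On a bounded time interval, the integrand at time $\tau$ has norm at most $c\sup_{\sigma\le\tau}\|Y(\sigma)\|$, with $c$ independent of the plant. Hence $\|(\mathcal V^mI)(t)\|_{\mathcal P}\le(ct)^m/m!$, and
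$$
X(t)=\sum_{m\ge0}(\mathcal V^mI)(t) \tag{6}
$$
converges uniformly over $\mathcal P$.

By induction, $(\mathcal V^mI)(t)=p_{m,t}(P)$ for a real polynomial $p_{m,t}$ that depends only on the controller, and $p_{m,t}(\lambda,0)=(\lambda t)^m/m!$. Apply Definition 1 to the partial sums of (6) and pass to the limit. ∎

### B. Stabilization

We build a controller that applies the matrix $I+J$ of Lemma 5 to the state. The controller has only scalar coefficients, so every matrix multiplication must be carried out by the plant.

Collecting the same state coordinate of all $r_j$ copies of $k_j$ gives a vector in $\mathbb R^{r_j}$, which we call a *register* of channel $j$. Let $z$ consist of $x$ and all registers. A *routine* is a choice of bounded, piecewise continuous controller coefficients on a finite interval.

**Definition 8.** Fix the number of registers. A plant-dependent matrix $G$ acting on $z$, with $\|G\|_{\mathcal P}<\infty$, is *attainable* if for every $\epsilon>0$ some routine of duration at most $\epsilon$ has a transition matrix within $\epsilon$ of $G$ in $\|\cdot\|_{\mathcal P}$. It is *quietly attainable* if the routine can also be chosen with $\|u_j(t)\|\le\epsilon\|z(0)\|$ for all $j$, all $t$ and all plants.

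Both classes are closed under products, by running routines in succession, and under limits in $\|\cdot\|_{\mathcal P}$. The next lemma lists the basic operations. Each leaves the other components of $z$ unchanged.

**Lemma 9.** *Let $\xi$ and $\xi'$ be distinct registers, of channels $i$ and $j$, where $i=j$ is allowed. Let $c\in\mathbb R$ and $k\ge0$. The operations*

- *(a) $\xi\leftarrow0$,*
- *(b) $\xi\leftarrow\xi+c\,C_iA^kx$,*
- *(c) $\xi\leftarrow\xi+c\,C_iA^kB_j\xi'$*

*are quietly attainable, and the operation*

- *(d) $x\leftarrow x+c\,A^kB_j\xi'$*

*is attainable.*

*Proof.* Choose a continuous $\varphi_k$ on $[0,1]$ such that $\int_0^1\varphi_k(s)s^l\,ds$ equals $0$ for $l<k$ and $k!$ for $l=k$. Put $\varphi_{k,\delta}(t)=\delta^{-k-1}\varphi_k(t/\delta)$. Expanding the exponential gives
$$
\int_0^\delta\varphi_{k,\delta}(t)\,e^{tZ}\,dt=Z^k+O(\delta), \tag{7}
$$
uniformly over square matrices $Z$ of bounded norm and any size.

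Each routine below lasts for time $\delta$, and we let $\delta\to0$. Inputs that are not mentioned are zero, and registers that are not mentioned are held constant.

For (a), use $\dot\xi=-\delta^{-2}\xi$. For (b), use $\dot\xi=c\,\varphi_{k,\delta}(t)y_i$ and apply (7) with $Z=A$. For (d), use $u_j=c\,\varphi_{k,\delta}(\delta-t)\xi'$ and apply (7) in the variation of constants formula.

For (c), fix $\eta>0$ and use
$$u_j=\eta\,\xi',\qquad\dot\xi=(c/\eta)\,\varphi_{k+1,\delta}(t)\,y_i .$$
The pair $(x,\xi')$ evolves under $Z=\begin{bmatrix}A&\eta B_j\\0&0\end{bmatrix}$. By (7), the limiting operation is
$$\xi\leftarrow\xi+(c/\eta)\,C_iA^{k+1}x+c\,C_iA^kB_j\xi' .$$
We remove the middle term by (b). The input never exceeds $\eta\|z(0)\|$, so choosing first $\eta$ and then $\delta$ small proves quiet attainability. ∎

Chaining these operations evaluates any word. We set aside two *scratch* registers in each channel for this purpose. Below, $\operatorname{diag}(G,0)$ denotes the map that applies $G$ to $x$ and clears every register.

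**Lemma 10.**

1. *Let $w$ be a word and $\xi$ any register of channel $i$. The operation that sets $\xi\leftarrow C_iw(P)x$, clears the scratch registers other than $\xi$, and changes nothing else is quietly attainable.*
2. *For real $J\in\mathcal I$, the matrix $\operatorname{diag}(I+J,0)$ is attainable with finitely many registers.*
3. *For real $J\in\mathcal I$, the matrix $\operatorname{diag}(e^{J},0)$ is attainable with the scratch registers alone.*

*Proof.* If $w=a^{k_0}\nu_{j_1}a^{k_1}\cdots\nu_{j_s}a^{k_s}$, then
$$
C_iw(P)x=(C_iA^{k_0}B_{j_1})(C_{j_1}A^{k_1}B_{j_2})\cdots(C_{j_s}A^{k_s}x).
$$
Evaluate this from the right, using (b) once and then (c), and clearing each destination by (a) beforehand. Only consecutive results must occupy different registers, so two scratch registers per channel suffice. Clearing the remaining scratch registers proves part 1.

For part 2, write $J=\sum_\mu J_\mu$ with $J_\mu=c_\mu a^{k_\mu}\nu_{j_\mu}w_\mu$. Load each $C_{j_\mu}w_\mu(P)x$ into its own register, which does not change $x$. Then apply (d) for every $\mu$, and clear all registers.

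For a single term $J_\mu$, this procedure needs only the scratch registers. Part 3 therefore follows from the product formula
$$e^{J}=\lim_{m\to\infty}\Big(\prod_\mu\big(I+J_\mu/m\big)\Big)^m,$$
which holds in any Banach algebra. ∎

A periodic controller is obtained by alternating a routine with an idle interval.

**Lemma 11.** *Suppose that $\operatorname{diag}(G,0)$ is attainable, and that $\|(e^{TA}G)^m\|_{\mathcal P}<e^{\alpha mT}$ for some $T>0$ and $m\ge1$. Then a controller in $\mathcal T^{\rm per}$ with the same registers achieves rate $\alpha$.*

*Proof.* Run a routine approximating $\operatorname{diag}(G,0)$, set all controller coefficients to zero for time $T$, and repeat. As the approximation improves, the period $T'$ tends to $T$, and the transition matrix $\Psi$ over one period tends uniformly to $\operatorname{diag}(e^{TA}G,0)$. Fix a routine for which $\|\Psi^m\|_{\mathcal P}\le e^{\alpha mT'}$. The closed-loop coefficients are uniformly bounded, so the transition matrices over intervals of length at most $mT'$ are uniformly bounded too. The claim follows. ∎

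We can now state the main theorem.

**Theorem 12.** *Let $\mathcal P$ be a bounded family of plants (1). Every rate $\alpha>\alpha^\star(\mathcal P)$ is achieved by a controller in $\mathcal T^{\rm per}$, and no controller in $\mathcal T^{\rm tv}$ gives $\|X(t)\|_{\mathcal P}=O(e^{\alpha t})$ with $\alpha<\alpha^\star(\mathcal P)$. Moreover, the following are equivalent:*

1. *Some controller in $\mathcal T^{\rm tv}$ gives $\|X(t)\|_{\mathcal P}\to0$.*
2. *$\Lambda(\mathcal P)\subset\mathbb C^-$.*
3. *Some controller in $\mathcal T^{\rm per}$ achieves a negative rate.*

*Proof.* The first assertion follows from Lemma 5, Lemma 10.2, and Lemma 11 with $G=I+J$ and $m=1$. The lower bound and the implication 1 ⇒ 2 follow from Theorem 7. Since $\Lambda(\mathcal P)$ is compact, statement 2 gives $\alpha^\star<0$, and hence statement 3. Clearly 3 ⇒ 1. ∎

In two important cases, the order does not depend on the plants at all.

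**Theorem 13.** *If $\mathcal P$ is finite, or is bounded with $\Lambda(\mathcal P)=\varnothing$, then every rate $\alpha>\alpha^\star(\mathcal P)$ is achieved by a controller in $\mathcal T^{\rm per}$ of order two.*

*Proof.* We use Lemma 10.3, and Lemma 11 with $T=1$.

If $\Lambda(\mathcal P)$ is empty, take $J$ with $\|I-J\|_{\mathcal P}\le\frac12$ from Lemma 5. Then $\|e^{-\gamma J}\|_{\mathcal P}\le e^{-\gamma/2}$ for $\gamma>0$, so $G=e^{-\gamma J}$ works for large $\gamma$.

A finite family may be replaced by the direct sum of its members, which is one plant with the same fixed modes. Take $\pi$ from Lemma 3 and $G=e^{-\gamma\pi}$. The matrix $e^AG$ acts as $e^A$ on the inert factors and as $e^{-\gamma}e^A$ on the others. For large $\gamma$ its spectral radius is less than $e^\alpha$, so Lemma 11 applies with large $m$. ∎

Order zero is not enough. The double integrator with position feedback has no fixed modes, but every closed loop $\ddot x=\kappa(t)x$ preserves area. We do not settle whether order one suffices.

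### C. Sparsity patterns

For the architectures of [2], we can also compare with nonlinear control. A *nonlinear controller* with a given sparsity pattern generates each scalar input by
$$\dot\zeta_i=f_i(t,\zeta_i,y^{(i)}),\qquad u_i=h_i(t,\zeta_i,y^{(i)}),$$
from a fixed initial state, where $y^{(i)}$ lists the measurements available to input $i$. We assume that $f_i$ and $h_i$ are piecewise continuous in $t$ and locally Lipschitz in the other variables, locally uniformly in $t$.

**Theorem 14.** *Let $\mathcal P$ be a compact set of triples $(A,B,C)$ of fixed dimensions, and fix any sparsity pattern. The following are equivalent:*

1. *For each $P\in\mathcal P$, some nonlinear controller with this pattern gives $x(t)\to0$ from every $x(0)$.*
2. *$\Lambda(P)\subset\mathbb C^-$ for each $P\in\mathcal P$.*
3. *One controller in $\mathcal T^{\rm per}$ with this pattern achieves a negative rate on all of $\mathcal P$.*

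*If $\Lambda(P)$ is empty for each $P$, then every rate is achieved on $\mathcal P$ with order two.*

*Proof.* Every $N_j$ has rank at most one. Thus 2 ⇒ 3 and the last assertion follow from Theorems 6, 12 and 13. Clearly 3 ⇒ 1.

For 1 ⇒ 2, suppose that some plant has an inert factor $V'/V$ on which $A$ is not Hurwitz. Let $b_i$ be the columns of $B$ and $c_l$ the rows of $C$. For every admissible pair $(i,l)$ we have $b_ic_lV'\subseteq V$. So if $b_i\notin V$, all measurements available to input $i$ vanish on $V'$.

Consider two copies of the closed loop under any nonlinear controller. The conditions
$$x-x'\in V',\qquad\zeta_i=\zeta_i'\quad\text{whenever }b_i\notin V$$
define a subspace. On it, $u_i=u_i'$ whenever $b_i\notin V$, so the derivative of $x-x'$ lies in $A(x-x')+V$. The joint vector field is therefore tangent to the subspace, which is invariant by uniqueness of solutions. The class of $x-x'$ in $V'/V$ then evolves under $A$ alone. For a suitable initial difference it does not tend to zero, so statement 1 fails. ∎

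### D. Optimal cost

Consider one plant $(A,B,C)$ and any subspace $\mathcal S$. Let $x(0)$ be random with second moment $\Sigma\succ0$, and let the controller start from rest. For $Q,R\succ0$, define the noise-free cost
$$
\mathcal C\triangleq\mathbb E\int_0^\infty\big(x^TQx+u^TRu\big)\,dt .
$$
Let $\mathcal X$ be the real span of all words $w(P)$, and let
$$\mathcal U\triangleq\operatorname{span}\{ECY:\ E\in\mathcal S,\ Y\in\mathcal X\}.$$
Since $A\mathcal X+B\,\mathcal U\subseteq\mathcal X$, we can pose the problem
$$
\begin{aligned}
\text{minimize}\quad&\int_0^\infty\operatorname{tr}\big[\Sigma\,(X^TQX+U^TRU)\big]\,dt\\
\text{subject to}\quad&\dot X=AX+BU,\qquad X(0)=I,\qquad U(t)\in\mathcal U .
\end{aligned} \tag{8}
$$
This is an ordinary, unconstrained regulator problem with state space $\mathcal X$, input space $\mathcal U$ and positive definite weights.

**Theorem 15.** *Suppose that $\Lambda(P)\subset\mathbb C^-$. Then (8) has a finite value $\mathcal C^\star$, given by an algebraic Riccati equation of dimension $\dim\mathcal X\le n^2$. The infimum of $\mathcal C$ over controllers in $\mathcal T^{\rm tv}$ with architecture $\mathcal S$ equals $\mathcal C^\star$. So does the infimum over exponentially stabilizing controllers in $\mathcal T^{\rm per}$ with that architecture and unrestricted order.*

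*Proof.* The reachable subspace of (8) is $\sum_kA^kB\,\mathcal U$, which is the real span of the words containing some $\nu_j$. By (2), multiplication by $\chi(A)^n$ maps $\mathcal X$ into it. The uncontrollable modes of (8) thus lie in $\Lambda(P)$, so the system is stabilizable. Standard regulator theory gives the Riccati equation and a continuous, exponentially decaying optimal pair $(X^\star,U^\star)$.

Under any controller in $\mathcal T^{\rm tv}$, (6) gives $X(t)\in\mathcal X$. The input is $u=Ux(0)$, where $U=\sum_jE_jC\,k_jX$ takes values in $\mathcal U$. The pair $(X,U)$ is feasible for (8), and so $\mathcal C\ge\mathcal C^\star$.

For the converse, write
$$U^\star(t)=\sum_\mu \beta_\mu(t)\,E_{j_\mu}C\,w_\mu(P)=\sum_\mu \beta_\mu(t)\,L_{j_\mu}C_{j_\mu}w_\mu(P),$$
with finitely many words $w_\mu$ and continuous scalar functions $\beta_\mu$. Fix $T$ with $\|X^\star(T)\|<1$, and repeat the following three steps periodically:

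1. Quietly load $\xi_\mu\leftarrow C_{j_\mu}w_\mu(P)x$ for every $\mu$.
2. Apply $u_j(t)=\sum_{\mu:\,j_\mu=j}\beta_\mu(t)\xi_\mu$ for $0\le t\le T$.
3. Quietly clear all registers.

As the routines improve, the cost incurred in steps 1 and 3 tends to zero. The transition matrix over one period tends to $\operatorname{diag}(X^\star(T),0)$, so the closed loop is eventually exponentially stable. The cost over one period, as a quadratic form in $z$, tends to $\operatorname{diag}(\Pi_T,0)$, where
$$\Pi_T=\int_0^T\big(X^{\star T}QX^\star+U^{\star T}RU^\star\big)\,dt .$$
Writing $Y=X^\star(T)$, the total cost therefore tends to
$$\sum_{m\ge0}\operatorname{tr}\big[\Sigma\,(Y^m)^T\,\Pi_T\,Y^m\big].$$
As $T\to\infty$, we have $Y\to0$ and $\operatorname{tr}(\Sigma\Pi_T)\to\mathcal C^\star$. The sum thus tends to $\mathcal C^\star$. ∎

For most plants, even the requirement of identical controllers does not raise this infimum.

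**Corollary 16.** *For generic $(A,B,C)$ with $n$ states and $r\le n$ scalar stations, identical periodic controllers that do not communicate approach the cost $\mathcal C$ of the optimal centralized state feedback.*

*Proof.* Here $\mathcal S=\operatorname{span}\{I\}$. The matrices $A$ and $BC$ generate all $n\times n$ matrices when $A$ is diagonal with distinct entries and $BC$ has no zero entry. This is a rank condition, so it holds generically. Generically $BC\ne0$ and $C$ has full row rank as well. Then $\Lambda(P)=\varnothing$ and $\mathcal U=\mathbb R^{r\times n}$, so (8) is the centralized problem. ∎

## V. Synthesis and Examples

The proof of Theorem 12 gives the following procedure. For a finite family, each minimization in step 1 is a semidefinite program. For an infinite family it is a convex problem with infinitely many constraints, and we claim no finite test in general.

**Algorithm 1.** *Finding a periodic controller with rate $\alpha>\alpha^\star(\mathcal P)$.*

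1. Enumerate pairs consisting of an integer $T\ge1$ and a degree bound. For each, minimize $\|e^{TA}(I+J)\|_{\mathcal P}$ over real $J\in\mathcal I$. Stop when (3) holds.
2. For each term $c\,a^k\nu_jw$ of $J$, load $C_jw(P)x$ by operations (a)–(c).
3. Apply operation (d) for each term, clear the registers, and idle for time $T$.
4. Implement the operations as in Lemma 9 with $\eta=1$. Halve $\delta$ until the period $T'$ and its transition matrix $\Psi$ satisfy $\|\Psi\|_{\mathcal P}\le e^{\alpha T'}$.

**Example 17.** Consider identical controllers for
$$\dot x_1=x_1+u_2,\qquad\dot x_2=x_2+u_1,\qquad y=x .$$
A static gain $\kappa$ gives the eigenvalues $1\pm\kappa$, so no mode is fixed in the sense of [1], [2]. Yet no LTI controller stabilizes. Indeed, if $k=f/g$ is proper with $g$ monic, the closed-loop polynomials $(s-1)g\mp f$ are monic and take opposite values at $s=1$.

Here $N^2=I$, so $\Lambda(P)=\varnothing$, and step 1 is solved by $J=-\nu^2$. Each station stores its measurement, probes the plant to obtain its neighbor's, and then cancels its neighbor's state.

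The architecture can also have a strictly positive price. Take identical controllers with
$$A=0,\qquad B=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad C=Q=R=\Sigma=I .$$
Then $\mathcal X=\mathcal U=\operatorname{span}\{I,B-I\}$. In this basis, (8) has dynamics $\dot x_0=u_0$, $\dot x_1=u_0+u_1$, initial state $(1,0)$, and integrand $2x_0^2+x_1^2+2u_0^2+u_1^2$. Its value is $\mathcal C^\star=5\sqrt2/3\approx2.357$. The centralized value is $\sqrt5\approx2.236$.

**Example 18.** Let $(A_0,b,c)$ be a controllable and observable single-input single-output agent with transfer function $g$, and fix any $\gamma>0$. Let $\mathcal P$ consist of all networks
$$A=I\otimes A_0+\Gamma\otimes bc,\qquad B_1=I\otimes b,\qquad C_1=I\otimes c,$$
where $\Gamma$ is a real square matrix of any size with $\|\Gamma\|\le\gamma$.

Let $h_k=cA_0^kb$, and let $\varrho$ be the relative degree, so that $h_{\varrho-1}\neq0$. The coefficient of $s^{-2\varrho}$ in $g(I-g\Gamma)^{-1}$ gives
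$$NA^{2\varrho-1}N=h_{2\varrho-1}N+h_{\varrho-1}^2\,\Gamma\otimes bc .$$
Hence $I\otimes A_0$ is given by one polynomial in $A$ and $N$ on all of $\mathcal P$. By controllability and observability, the identity is a linear combination of the matrices $A_0^k\,bc\,A_0^l$. So some $J\in\mathcal I$ equals $I$ on $\mathcal P$, and $p=1-J$ shows that $\Lambda(\mathcal P)=\varnothing$.

By Theorem 13, one second-order periodic controller, copied at every node, stabilizes all these networks at any prescribed rate.

No LTI controller does this for large $\gamma$ if $g$ has a zero $s_0$ with $\operatorname{Re}s_0>0$. Taking $\Gamma$ to be zero or a scaled rotation would force $|g/(1-kg)|<1/\gamma$ on the right half-plane. Internal stability forces this function to have the same leading Taylor coefficient at $s_0$ as $g$. Cauchy's estimate then bounds $\gamma$.

**Example 19.** Let $\mathcal P$ consist of the plants $\dot x=x+\Theta u$, $y=x\in\mathbb R^2$, where $\Theta$ ranges over all rotations and the two controllers are identical. Each $N=\Theta$ is invertible, so no member has a fixed mode. However, the maximum principle gives
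$$\|p\|_{\mathcal P}=\max_{|\omega|=1}|p(1,\omega)|\ge|p(1,0)|$$
for every $p$. Thus $1\in\Lambda(\mathcal P)$, and no linear time-varying controller improves on the open-loop rate uniformly over the family. The rank condition in Theorem 6 therefore cannot be dropped. The same argument applies to the directed rings $\dot x_i=x_i+u_{i-1}$ of all lengths.

**Remark 20.** Two other hypotheses are also needed.

With identical controllers, nonlinear feedback can move the fixed modes. The plant
$$\dot x=x+2u_1-u_2,\qquad y_1=x,\qquad y_2=2x$$
has $N=0$ and $\Lambda(P)=\{1\}$. Yet the common continuous law $u_i=y_i\log_2|y_i|$, with $u_i=0$ at $y_i=0$, gives $\dot x=-x$.

Theorem 12 does not carry over to infinite families in discrete time. The family $x(t+1)=\theta x(t)+u(t)$, $y=x$, $|\theta|\le3$, has $N=1$ and no fixed modes. Under any causal linear controller, however, $X(t)$ is a monic polynomial of degree $t$ in $\theta$. Chebyshev's bound gives $\|X(t)\|_{\mathcal P}\ge2(3/2)^t$ for $t\ge1$. A related limitation of linear feedback in discrete time is shown in [13].

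## VI. Conclusion

We defined fixed modes for an arbitrary linear architecture and a bounded family of strictly proper continuous-time plants. They determine exactly the infimal uniform exponential rate under linear time-varying control, and periodic controllers of finite order approach that rate. For a compact family of fixed order under a sparsity pattern, it suffices to test each member separately. For one plant with stable fixed modes, the infimal noise-free quadratic cost is the value of an unconstrained regulator problem. We have not bounded the gains, nor the order needed for a general infinite family with stable fixed modes.
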